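# Short-lived High-volume Bandits with Nested Designs: The Optimal Loss and the Limits of Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia et al. (2023) studied a platform that spreads $n$ impressions per round over a large stream of items, each with lifetime $w$. Their elimination policy has loss $\tilde O(n^{-1/2+O(1/w)})$. They asked whether elimination remains effective when each decision must be a feasible solution assembled from the available items. We construct an example on which it does not, and we determine the best that any policy can do there. The items arrive as trees of depth $d$, and a solution is a root-to-leaf path. For every $w$ and $d$, we find the exact exponent $\alpha(w,d)$ of the optimal loss under semi-bandit feedback. It satisfies
$$\tfrac12-\alpha(w,d)\sim\tfrac14(\kappa_d/w)^{1/d}\quad\text{as }w\to\infty,\qquad \kappa_d=2^{2-d(d+1)/2}.$$
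The order $w^{-1/d}$ is also optimal when only the total reward of a path is observed. As a result, loss $\tilde O(n^{-1/2})$ takes a lifetime of $\Theta((\log n/\log\log n)^d)$. Elimination policies lose $\Omega(n^{-1/(d+1)})$ for every fixed lifetime.

## 1. Introduction

The Short-lived High-volume Bandits (SLHVB) problem of Jia et al. (2023) models experiments on items that arrive in bulk and expire quickly. Its main message is that a short lifetime costs little. With $n^\rho$ arrivals and $n$ plays per round, their policy based on Batched Successive Elimination (BSE) has loss $\tilde O(n^{-\min\{\rho,\,w/(2w+2)\}})$, and every policy has loss $\Omega(n^{-\min\{\rho,1/2\}})$. A lifetime of $1/(2\eta)$ therefore brings the exponent within $\eta$ of its limit.

In many applications an impression displays several items at once, and only some combinations make sense. An advertisement may consist of a template, an image made for that template, and a headline written for that image. In their third future direction, Jia et al. ask how elimination performs when the learner must maintain a feasible solution. We study an instance with three features.

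- **High Volume of Short-lived Arms:** New arms arrive in every round and have lifetime $w$. Their means are i.i.d. with a bounded density, as in SLHVB.
- **Nested Solutions:** The arms of a round form a tree of depth $d$, and a feasible solution is a root-to-leaf path. The case $d=1$ is SLHVB.
- **Multiple-play:** The learner plays $n$ solutions per round, and a solution earns the sum of the rewards of its arms.

The difficulty is that a template can be tested only together with one of its images. An accurate test takes many plays, so it is affordable only if the image is good. A search for good images, in turn, is affordable only when few templates remain. The learner must therefore search for temporary images again and again, and each search takes many rounds. We call these temporary completions *scaffolds*. We prove that the resulting delays multiply across the levels, whatever the policy.

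### 1.1. Our Contributions

1. **The Exact Exponent.** We define $\alpha(w,d)$ by an explicit recursion.
   - (a) **Lower Bound.** Every policy has loss $\tilde\Omega(1/k+n^{-\alpha(w,d)})$, where $k$ is the branching factor (Theorem 4).
   - (b) **Matching Policy.** Under semi-bandit feedback, Scaffolded Elimination attains this bound for every $w$, $d$ and $k$ (Theorem 2).
   - (c) **Sharp Asymptotics.** The lifetime needed for exponent $\frac12-\eta$ is $(1+o(1))\kappa_d(4\eta)^{-d}$ (Theorem 3 and Corollary 1). Thus no policy extends the $\frac12-O(1/w)$ guarantee, even to solutions with two arms.
2. **Aggregate Feedback.** If only total rewards are observed, the problem is SLHVB with a hierarchical prior on the solutions. A recursive version of BSE still attains the optimal order $\frac12-\Theta(w^{-1/d})$ (Theorem 1).
3. **Limits of Elimination.** A policy that only discards candidates has loss $\Omega(n^{-1/(d+1)})$ for every fixed lifetime. For $d\ge2$, allowing it to add children to each node $b$ times still leaves the exponent at most $\frac12-\frac1{8b-2}$ (Theorem 5).

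## 2. Literature Review

### 2.1. Multi-armed Bandits

**Short-lived Arms.** The closest work is Jia et al. (2023), whose journal version states the same two bounds. We take from it the model, the density assumption, and the idea of running a batched algorithm on each set of arrivals. For $d=1$, our lower bound shows as a by-product that their exponent $w/(2w+2)$ is tight. Expiring arms were studied earlier by Chakrabarti et al. (2008).

**Many Arms.** The balance between sampling more arms and testing them more accurately goes back to Berry et al. (1997) and Wang et al. (2008). Those papers place no limit on adaptivity.

**Batched Bandits.** Perchet et al. (2016) and Gao et al. (2019) relate regret to the number of batches, and BSE is due to the latter. In their setting, $O(\log\log n)$ batches give the minimax rate and $O(\log n)$ batches give the gap-dependent rate, up to logarithms. Our example needs a power of $\log n$ that grows with $d$.

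### 2.2. Search and Learning on Trees

Karp and Pearl (1983) search for a cheap path in a tree with random costs that are observed without noise. Chen et al. (2017) treat the best path as a pure-exploration problem in which arms can be sampled individually. Hong et al. (2022) analyze Thompson sampling under a hierarchical prior. Martin et al. (2022) study adversarial losses that decompose along a tree; see also Eldowa et al. (2026). These papers do not determine how the loss depends on the number of rounds. The recursive calls in our Algorithm 1, which query a subtree at increasing accuracy, resemble those in the planning algorithm of Grill et al. (2016).

## 3. Formulation

Fix a depth $d\ge1$. In each round $t=1,2,\dots$ a *cohort* arrives. It is a complete $k$-ary tree of depth $d$, with $k\ge2$, and its non-root nodes are the *arms*. The cohort is available at *ages* $0,\dots,w$, that is, in rounds $t,\dots,t+w$, where $w\ge1$. A *solution* is a root-to-leaf path $S=(a_1,\dots,a_d)$.

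**Assumption 1 (Bounded Density).** The means $\mu_a$ are i.i.d. on $[0,1]$, with a known density taking values in $[C_1,C_2]$, where $C_1>0$.

The *gap* of an arm is $g_a=1-\mu_a$, and $g(S)=\sum_{a\in S}g_a$.

In round $t$, a possibly randomized policy $\pi$ uses the observations of earlier rounds to choose $n$ available solutions, with repetition. Let $\pi_t(S)$ be the multiplicity of $S$. Each play of $S$ generates independent rewards $N(\mu_a,1)$ for $a\in S$. Under *semi-bandit feedback* the learner sees all $d$ rewards. Under *aggregate feedback* it sees only their sum.

Let $g_t^*$ be the smallest gap of a solution available in round $t$. The *loss* and the *average gap* are
$$\mathrm{Loss}_n(\pi)=\limsup_{T\to\infty}\frac1{nT}\,\mathbb E\sum_{t\le T}\sum_S\pi_t(S)\big(g(S)-g_t^*\big),$$
$$G(\pi)=\limsup_{T\to\infty}\frac1{nT}\,\mathbb E\sum_{t\le T}\sum_S\pi_t(S)\,g(S).$$
Clearly $\mathrm{Loss}_n(\pi)\le G(\pi)$. Jia et al. take the prior expectation outside the limit superior. By Fatou's lemma that can only increase the loss, so our lower bounds cover their definition too.

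Throughout, $n\ge16$ and $z_+=\max\{z,0\}$. The constants $c,C>0$ depend only on $d,C_1,C_2$ and may change from line to line. The notation $\tilde O$ hides such constants and powers of $\log n$, and $\tilde O_w$ also allows dependence on $w$.

## 4. Upper Bounds

We first reduce the problem to a search within one cohort. We then give a simple algorithm with the right order in $w$. Finally, we derive the recursion that defines $\alpha(w,d)$, turn it into a policy, and solve it asymptotically. The longer proofs are in the E-Companion.

### 4.1. The Search-to-Loss Conversion

An *$\ell$-round search algorithm*, with $\ell\le w$, plays solutions of one cohort at ages $0,\dots,\ell-1$ and then outputs a solution. Its *induced policy* runs a copy on every cohort and gives all unused plays to the output of the cohort of age $\ell$. A copy is stopped if it cannot continue or would exceed $n/\ell$ plays in total. The leftmost solution is used whenever there is no output.

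**Proposition 1 (Search-to-Loss Conversion).** *Suppose that, with probability at least $1-1/n$, the algorithm makes at most $n/\ell$ plays, their total gap is at most $B$, and the output has gap at most $\varepsilon$. Then the induced policy has loss at most $B/n+\varepsilon+2d/n$.*

*Proof.* At most $\ell$ copies are active in a round, so the policy is feasible. Apart from the first $\ell$ cohorts, each cohort receives at most $n$ search plays and $n$ further plays. Its expected total gap is therefore at most $B+n\varepsilon+2dn\cdot\frac1n$. ∎

Let $\Lambda=C\log n$ with $C$ large. A *$\delta$-group* is a set of $\lceil\Lambda/\delta\rceil$ siblings, fixed in advance. A *test with accuracy $\gamma$* plays a solution $S$ exactly $\lceil\Lambda/\gamma^2\rceil$ times. It uses the sample mean to estimate $g(S)$ or, under semi-bandit feedback, the gap of one arm of $S$.

### 4.2. The Nested BSE Algorithm

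The first algorithm runs BSE on the children of a node. Before each phase, it recursively finds for every surviving child a scaffold that is just good enough for that phase. Fix $\lambda\ge1$ and an integer $L\ge1$, and put $c_r=5(2^r-1)$.

**Algorithm 1 (Nested BSE).** Output $\mathrm{Find}(\text{root},L)$. For a node $v$ with $r$ levels below it, $\mathrm{Find}(v,h)$ is defined as follows.

1. If $r=0$, return the solution that ends at $v$.
2. Let $U_0$ be the $\lambda^{-h}$-group formed by the leftmost children of $v$.
3. For $j=1,\dots,h$:
   - In parallel for all $u\in U_{j-1}$, compute $S_u=\mathrm{Find}(u,j)$.
   - In one more round, test each $S_u$ with accuracy $\lambda^{-j}$, obtaining $\hat g(S_u)$.
   - Set $U_j=\{u\in U_{j-1}:\hat g(S_u)\le\min_{u'\in U_{j-1}}\hat g(S_{u'})+(c_{r-1}+2)\lambda^{-j}\}$.
4. Return $S_u$ for any $u\in U_h$.

**Theorem 1 (Loss of Nested BSE).** *If $w\ge\binom{L+d}{d}-1$, then for a suitable $\lambda$ the induced policy, using only aggregate feedback, has loss*
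$$\tilde O\left(\frac1k+n^{-L/(2L+d+1)}\right).$$
*The bound is uniform in $L$ and $w$.*

For $d=1$ and $L=w$, this is the bound of Jia et al. In general, $L$ can be taken of order $w^{1/d}$, which gives the exponent $\frac12-O(w^{-1/d})$.

### 4.3. The Precision Recursion

Nested BSE waits for each scaffold before it starts on the next. One might hope to save most of this time by overlapping the searches. The following informal calculation describes the most that overlapping could achieve.

Suppose a cohort may incur a total gap of $R$. We look for a path whose $i$-th arm has gap about $R^{-y_i}$, and we have measured that arm to accuracy $R^{-x_i}$. About $R^{\sum_i(y_i-x_i)}$ paths are indistinguishable from the target, and playing one of them costs about $R^{-\min_i x_i}$. This determines how often the target can be played. Each arm then gains accuracy from the most heavily played path through it, which may be a scaffold.

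**Definition 1 (Precision Recursion).** Let $\mathcal Y\subseteq[0,1]$ be a nonempty compact set of *labels*. A *type* is a vector $y\in\mathcal Y^d$. Set $x_i^0(y)=0$ and, for $j\ge0$,
$$\phi^j(y)=1+\min_l x_l^j(y)-\sum_{l=1}^d\big(y_l-x_l^j(y)\big),$$
$$x_i^{j+1}(y)=\min\Big\{y_i,\ \frac12\max_{y'\in\mathcal Y^d:\ y'_{\le i}=y_{\le i}}\phi^j(y')_+\Big\}.\tag{1}$$
Taking $\mathcal Y=[0,1]$, define
$$q=q(w,d)=\max_y\min_i x_i^w(y),\qquad\alpha(w,d)=\frac q{1+q}.$$

By induction, $x_i^j(y)$ lies in $[0,y_i]$ and depends only on $y_{\le i}$. Both $x_i^j$ and $\phi^j$ are continuous in $y$, nondecreasing in $j$, and nondecreasing in $\mathcal Y$.

For $d=1$ we get $x^w(y)=\min\{y,w(1-y)/2\}$, so $\alpha(w,1)=w/(2w+2)$. For $w=1$ we get $q=1/(d+2)$, attained by a constant type. In particular, $q\ge1/(d+2)$ for all $w$.

### 4.4. The Scaffolded Elimination Algorithm

The next algorithm searches for all types at once. It uses a parameter $R\ge1$ and a finite set $\mathcal Y\subseteq[0,q]$ whose recursion satisfies $x_i^w(q,\dots,q)=q$ for all $i$. Lemma EC.2 provides such a set.

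**Algorithm 2 (Scaffolded Elimination).**

1. Starting at the root, select under each selected non-leaf node one $R^{-z}$-group for every $z\in\mathcal Y$. These groups are disjoint, and their members receive the label $z$. If the path to a selected arm $a$ carries the labels $y_{\le i}$, write $x^j(a)=x_i^j(y)$. All selected arms start *alive*.
2. At each age $j=0,\dots,w-1$, do the following in parallel for every alive arm $a$ with $x^{j+1}(a)>0$.
   - Let $y'$ attain the maximum in (1), and choose an alive solution through $a$ with labels $y'$.
   - Test it with accuracy $R^{-x^{j+1}(a)}$, obtaining an estimate $\hat g_a$.
   - If $\hat g_a>2R^{-x^{j+1}(a)}$, remove $a$ and its descendants at the end of the round.
3. Output an alive solution with labels $(q,\dots,q)$.

Arms with a label below $q$ are never output. They serve only to make other tests cheaper.

**Theorem 2 (Loss of Scaffolded Elimination).** *Under semi-bandit feedback and for a suitable $R$, the induced policy has loss $\tilde O_w(1/k+n^{-\alpha(w,d)})$.*

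### 4.5. Solving the Recursion

Overlapping the searches improves the constant in front of $w^{-1/d}$, but not the order.

**Theorem 3 (Sharp Asymptotics).** *Let $\kappa_d=2^{2-d(d+1)/2}$ and write $\alpha(w,d)=1/(2+s)$. For all $w\ge1$,*
$$\Big(\frac{\kappa_d}{w}\Big)^{1/d}\le s\le\Big(\frac{\kappa_d}{w}\Big)^{1/d}+Cw^{-2/d}.$$

Thus $s=2/w$ for $d=1$, while $s\sim(2w)^{-1/2}$ for $d=2$ and $s\sim(16w)^{-1/3}$ for $d=3$. The proof assigns to each partial search a *slack*, the exponent of its spare budget. It shows that a search over $r$ levels advances at a rate governed by the $r$-th power of its slack.

## 5. Lower Bounds

We prove all lower bounds under semi-bandit feedback, so they also hold under aggregate feedback. The first adapts an argument of Jia et al.: the best solution may belong to the cohort that has just arrived.

**Proposition 2 (Lower Bound I).** *Every policy satisfies $\mathrm{Loss}_n(\pi)\ge c\,w^{-d-1}/k$ and $\mathrm{Loss}_n(\pi)\ge c\,w^{-d-1}G(\pi)$.*

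The second shows that the informal calculation of Section 4.3 constrains every policy.

**Proposition 3 (Lower Bound II).** *Every policy satisfies $G(\pi)\ge(w\log n)^{-C}\,n^{-\alpha(w,d)}$.*

To prove it, we classify solutions by the true gaps of their arms. We then compare the posterior probability that a solution has a given type with the posterior cost of playing it. By induction on age, a policy with small loss plays type $y$ at most $R^{\phi^j(y)}$ times at age $j$. If the loss were too small, these counts could not add up to the $n$ plays that each round requires.

Propositions 2 and 3 together give the following.

**Theorem 4 (Combined Lower Bound).** *For every $n,k,w$ and every policy,*
$$\mathrm{Loss}_n(\pi)\ge(w\log n)^{-C}\left(\frac1k+n^{-\alpha(w,d)}\right).$$

**Corollary 1 (Optimal Loss and Required Lifetime).**

*(i) Under semi-bandit feedback, the optimal loss is $\tilde\Theta_w(1/k+n^{-\alpha(w,d)})$. As $\eta\to0$, the least $w$ with $\alpha(w,d)\ge\frac12-\eta$ is $(1+o(1))\kappa_d(4\eta)^{-d}$.*

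*(ii) Let $k\ge\sqrt n$. Under either feedback, lifetime $O((\log n/\log\log n)^d)$ suffices for loss $\tilde O(n^{-1/2})$. For every fixed $A$, loss at most $n^{-1/2}\log^An$ requires lifetime $\Omega_A((\log n/\log\log n)^d)$.*

*Proof.* Part (i) combines Theorems 2, 3 and 4. For sufficiency in (ii), take $L=\lceil\log n/\log\log n\rceil$ in Theorem 1. For necessity we may assume $w\le\log^dn$. Theorem 4 then gives $n^{1/2-\alpha}\le(\log n)^{A+C}$, and Theorem 3 gives $\frac12-\alpha\ge cw^{-1/d}$. ∎

We now turn to elimination. An arm *enters* in the first round in which it is played.

**Definition 2 ($b$-wave Policy).** A policy is *$b$-wave* if, for every node, the children of that node enter in at most $b$ distinct rounds.

BSE run on the solutions of a cohort is 1-wave, whatever its resampling rule, grid or elimination rule. Running BSE on one level after another, with default completions below, is 2-wave.

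**Theorem 5 (Limits of Elimination).**

*(i) Every 1-wave policy has loss at least $c\,w^{-C}n^{-1/(d+1)}$.*

*(ii) If $d\ge2$, every $b$-wave policy has loss at least $(w\log n)^{-C}n^{-(2b-1)/(4b-1)}$.*

So for $d\ge2$, $k\ge\sqrt n$ and any fixed $b$, these policies are polynomially suboptimal once $w$ is a large enough constant. Nested BSE is $L$-wave, because new children of $v$ enter only when $\mathrm{Find}(v,h)$ is called with a larger $h$ than before. Hence the shortfall of order $1/b$ in (ii) is the right one.

## 6. Conclusion and Future Directions

A nesting constraint changes the cost of a short lifetime, measured in the exponent, from $1/w$ to $w^{-1/d}$. It also forces a good policy to keep introducing new arms while it eliminates old ones. Three questions remain open.

1. **Aggregate Feedback.** We have determined the order $w^{-1/d}$, but not the exact exponent for each $w$.
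2. **Other Constraints.** We do not know whether nesting is the worst case. For solutions of size $d$, does a lifetime of $O(\eta^{-d})$ always bring the loss within a factor $n^\eta$ of what unlimited adaptivity allows?
3. **Other Rewards.** Our lower bounds assume Gaussian noise, and we have not optimized logarithmic factors. Rewards whose variance vanishes at the best mean would need a different recursion.

---

# E-Companion

## EC.1. Proofs of Theorems 1 and 2: The Upper Bounds

### EC.1.1. Preliminaries

We may assume that $n$ is large and, by ignoring surplus children, that $k\le n$. In Theorem 1 we may also assume $L\le\lceil\log n\rceil$, since at that value $n^{-L/(2L+d+1)}=O(n^{-1/2})$. Each algorithm then has at most $n^{d+1}$ possible groups and performs at most $n^{d+1}$ tests.

**Lemma EC.1 (Clean Event).** *With probability at least $1-1/n$, the following all hold.*

*(a) Every test with accuracy $\gamma$ has error at most $\gamma$.*

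*(b) Every $\delta$-group contains an arm with gap at most $\delta$.*

*(c) For every $\delta$-group and every $\gamma\ge\delta$, at most $8C_2\Lambda\gamma/\delta$ of its arms have gap at most $\gamma$.*

*Proof.* Given the past, a test violates (a) with probability at most $2e^{-\Lambda/(2d)}$. A group violates (b) with probability at most $(1-C_1\delta)^{\Lambda/\delta}\le e^{-C_1\Lambda}$.

For $\gamma=2^i\delta$, the count in (c) is binomial with mean at most $2^{i+1}C_2\Lambda$. By Chernoff's inequality, it exceeds twice this bound with probability at most $\exp(-2^{i+1}C_2\Lambda/3)$. Sum over $i\ge0$, and round other values of $\gamma$ up to this grid. A union bound completes the proof. ∎

In the rest of this section we work on the clean event.

### EC.1.2. Analysis of Nested BSE

For a solution $S$ through $v$, let $g^v(S)$ be the total gap of its arms strictly below $v$. We show by induction on $r$ that $\mathrm{Find}(v,h)$ has three properties.

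1. It takes $\binom{h+r}{r}-1$ rounds.
2. It returns a solution with $g^v(S)\le c_r\lambda^{-h}$.
3. It makes $\tilde O(\lambda^{2h+r})$ plays, and the sum of $g^v$ over these plays is $\tilde O(\lambda^{h+r+1})$.

The case $r=0$ is trivial. For $r\ge1$, the number of rounds is $\sum_{j=1}^h\binom{j+r-1}{r-1}=\binom{h+r}{r}-1$.

Let $u^*$ have the smallest gap in $U_0$, so that $g_{u^*}\le\lambda^{-h}$. If $u^*\in U_{j-1}$, then in phase $j$ every $u\in U_{j-1}$ satisfies
$$g^v(S_{u^*})\le g_{u^*}+c_{r-1}\lambda^{-j}\le g^v(S_u)+c_{r-1}\lambda^{-j}.$$
The difference $g-g^v$ is the same for all these solutions, so $u^*$ survives. Every survivor $u$ then has
$$g_u\le g^v(S_u)\le g^v(S_{u^*})+(c_{r-1}+4)\lambda^{-j}\le(2c_{r-1}+5)\lambda^{-j}=c_r\lambda^{-j}.$$
This proves property 2. It also shows that each $u\in U_{j-1}$ has $g_u\le c_r\lambda^{1-j}$, which is trivial for $j=1$. By Lemma EC.1(c), $|U_{j-1}|=\tilde O(\lambda^{h-j+1})$.

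In phase $j$, the recursive call and the test for one child $u$ make $\tilde O(\lambda^{2j+r-1})$ plays. The sum of $g^u$ over these plays is $\tilde O(\lambda^{j+r})$. The arm $u$ itself adds $g_u\cdot\tilde O(\lambda^{2j+r-1})=\tilde O(\lambda^{j+r})$. Multiplying by $|U_{j-1}|$ and summing over $j\le h$ proves property 3.

**Proof of Theorem 1.** Choose $\lambda$ so that $\lambda^L=\min\{k,n^{L/(2L+d+1)}\}/\log^{C}n$, with $C$ large. If $\lambda<1$, the claim follows because the loss is at most $d$. Otherwise every group fits among the $k$ children, and $\lambda^{2L+d+1}\le n/\log^{2C}n$. The search takes $\ell\le(L+1)^d=\tilde O(1)$ rounds, so it makes at most $n/\ell$ plays. Proposition 1 bounds the loss by $\tilde O(\lambda^{L+d+1}/n+\lambda^{-L})=\tilde O(\lambda^{-L})$. ∎

### EC.1.3. Analysis of Scaffolded Elimination

**Lemma EC.2 (Finitely Many Labels Suffice).** *There is a finite set $\mathcal Y\subseteq[0,q]$ containing $q$ whose recursion $(\tilde x,\tilde\phi)$ satisfies $\tilde x_i^w(q,\dots,q)=q$ for all $i$.*

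*Proof.* Let $(x,\phi)$ be the recursion for $[0,1]$, and let $\mathcal W_w=\{y^*\}$, where $y^*$ attains $q$. Given $\mathcal W_{j+1}$, form $\mathcal W_j$ by choosing one maximizer in (1) for each $y\in\mathcal W_{j+1}$ and each $i$. Write $\bar z=\min\{z,q\}$, applied coordinatewise to vectors. Let $\mathcal Y$ consist of all coordinates of $\bar y$ for $y\in\bigcup_j\mathcal W_j$.

We claim that $\tilde x_i^j(\bar y)\ge\overline{x_i^j(y)}$ for $y\in\mathcal W_j$. This is clear for $j=0$. Assume it for $j$, and let $y'\in\mathcal W_j$. Truncation does not change $\min_lx_l^j(y')$, which is at most $q$. It also does not increase $y'_l-x_l^j(y')$. Hence $\tilde\phi^j(\bar y')\ge\phi^j(y')$, and (1) gives the claim for $j+1$. Finally, $\bar y^*=(q,\dots,q)$. ∎

**Proof of Theorem 2.** An arm with label $z$ and gap at most $R^{-z}$ passes all its own tests, because $x^j(a)\le z$. By Lemma EC.1(b), the root and every alive non-leaf arm therefore have an alive child with each label. So the solutions required in Steps 2 and 3 exist.

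An arm that is alive at the start of age $j$ has gap at most $3R^{-x^j(a)}$. Indeed, either $x^j(a)=0$ or the arm has just passed a test of that accuracy. Applying Lemma EC.1(c) level by level, the number of alive arms with label sequence $y_{\le i}$ is
$$\tilde O\Big(R^{\sum_{l\le i}(y_l-x_l^j(y))}\Big).$$

Suppose these arms are tested at age $j$ with the maximizer $y'$, and put $\xi=\min_lx_l^j(y')\le q$. Then
$$2x_i^{j+1}(y)\le\phi^j(y')\le1+\xi-\sum_{l\le i}\big(y_l-x_l^j(y)\big).$$
Their tests thus make $\tilde O(R^{1+\xi})$ plays, each of gap at most $3dR^{-\xi}$.

Summing over ages and label sequences, the algorithm makes $\tilde O_w(R^{1+q})$ plays with total gap $\tilde O_w(R)$. By Lemma EC.2, its output has gap at most $3dR^{-q}$.

Take $R=\min\{n^{1/(1+q)},k^{1/q}\}/\log^Cn$ with $C$ large. If $R<1$, the claim is trivial. Otherwise the groups fit among the $k$ children, and there are at most $n/w$ plays. Proposition 1 gives loss $\tilde O_w(R/n+R^{-q})=\tilde O_w(1/k+n^{-\alpha})$. ∎

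## EC.2. Proof of Theorem 3: Solving the Recursion

In this section $\mathcal Y=[0,1]$. For a prefix $P=(y_1,\dots,y_i)$, write $x^j(P)=x_i^j(y)$, and let $Pz$ denote $P$ extended by the label $z$. The *height* of $P$ is $d-i+1$, and its *slack* is
$$\sigma^j(P)=1-y_i-\sum_{l<i}\big(y_l-x_l^j(y)\big)\le1.$$
For every label $z$ and every type $y$ extending $P$, the definitions give
$$\sigma^j(Pz)=\sigma^j(P)+x^j(P)-z,\tag{EC.1}$$
$$\phi^j(y)=\sigma^j(P)+x^j(P)+\min_lx_l^j(y)-\sum_{l>i}\big(y_l-x_l^j(y)\big).\tag{EC.2}$$
Note that $\kappa_1=2$ and $\kappa_{r+1}=\kappa_r/2^{r+1}$.

### EC.2.1. Slack Is Necessary

Let $p^j(P)$ be the maximum of $\min_lx_l^j(y)$ over all types $y$ extending $P$. It is nondecreasing in $j$ and at most the last label of $P$. For $i<d$, we have $p^j(P)=\max_zp^j(Pz)$.

**Lemma EC.3 (Progress Requires Slack).** *For every prefix $P$ of height $r$ and every $J\ge0$,*
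$$\kappa_r\,p^J(P)^r\le\sum_{j<J}\sigma^j(P)_+^r.$$

*Proof.* We omit the argument $P$. For $r=1$, equations (1) and (EC.2) give $2x^{j+1}\le\sigma^j_++2x^j$. Sum over $j<J$ and use $p^J\le x^J$.

Assume the claim for height $r$, and let $P$ have height $r+1$. If $x^j>0$, then (1) and (EC.2) give
$$2x^j\le2x^{j+1}\le\sigma^j+x^j+p^j.$$
So $x^j\le\sigma_+^j+p^j$ in all cases. By (EC.1),
$$\sigma^j(Pz')\le2\sigma_+^j+p^j-z'\qquad\text{for every label }z'.$$

Fix $z\in(0,p^J]$, and let $J'\le J$ be the first time with $p^{J'}\ge z$. Some label $z'\ge z$ has $p^{J'}(Pz')\ge z$. The induction hypothesis for $Pz'$ at time $J'$ yields
$$\kappa_rz^r\le\sum_{j<J}\mathbf 1[p^j<z]\,\big(2\sigma_+^j+p^j-z\big)_+^r.$$
Integrating over $z\in(0,p^J]$ gives
$$\frac{\kappa_r\,(p^J)^{r+1}}{r+1}\le\sum_{j<J}\frac{(2\sigma^j_+)^{r+1}}{r+1}.\qquad∎$$

### EC.2.2. Slack Is Sufficient

We now consider only nonincreasing prefixes and types. For such a type, (1) implies $x_1^j(y)\ge\dots\ge x_d^j(y)$. Call $P=(y_1,\dots,y_i)$ *complete at time $j$* if $x_d^j(y_1,\dots,y_i,y_i,\dots,y_i)=y_i$. A complete prefix remains complete at later times.

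**Lemma EC.4 (Slack Forces Progress).** *There are constants $\beta_r$ with the following property. Let $P=(y_1,\dots,y_i)$ be nonincreasing, of height $r$, and incomplete throughout a finite interval $I$ of times. Let $(u_j)_{j\in I}$ be nondecreasing, with $0<u_j\le\min\{\theta,\sigma^j(P)\}$. Then*
$$\sum_{j\in I}u_j^r\le\kappa_ry_i^r+\beta_r\theta.$$

*Proof.* Since $\sigma^j\le1$, we may assume $\theta\le1$. Write $x^j=x^j(P)$.

For $r=1$, (EC.2) reads $\phi^j=\sigma^j+2x^j$. If $j$ and $j+1$ both lie in $I$, then $x^{j+1}<y_d$, so $x^{j+1}\ge x^j+u_j/2$. Therefore $\sum_{j\in I}u_j\le2y_d+\theta$.

Assume the claim for height $r$, and let $P$ have height $r+1$. Below, $O(\cdot)$ hides constants that depend only on $r$.

*Step 1: Applying the induction hypothesis.* Let $f_j$ be the largest $z\le y_i$ such that $Pz$ is complete at time $j$. It exists by continuity, since $z=0$ qualifies. It is nondecreasing in $j$, and $f_j<y_i$ on $I$. Using the type $(P,f_j,\dots,f_j)$ in (EC.2), we obtain
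$$x^j\ge f_j,\qquad x^{j+1}\ge\min\{y_i,\ (u_j+x^j+f_j)/2\}.\tag{EC.3}$$

Define
$$v_j=u_j+\min\{x^j,f_j+u_j\},\qquad D_j=(f_j+u_j-x^j)_+\in[0,u_j].$$
Then $v_j$ is nondecreasing and $v_j=f_j+2u_j-D_j$.

Fix $z\in(0,y_i]$. The times $j\in I$ with $f_j<z<v_j$ form an interval on which $Pz$ is incomplete. On that interval, (EC.1) gives $0<v_j-z\le\min\{2\theta,\sigma^j(Pz)\}$. By induction,
$$\sum_{j\in I:\ f_j<z}(v_j-z)_+^r\le\kappa_rz^r+2\beta_r\theta.\tag{EC.4}$$

*Step 2: Early times.* Call $j\in I$ *early* if $f_j+2u_j\le y_i$, and *late* otherwise. The early times form an initial segment of $I$ and satisfy $v_j\le y_i$. Integrating (EC.4) over $z\in(0,y_i]$ gives
$$\sum_{j\text{ early}}(2u_j-D_j)^{r+1}\le\kappa_ry_i^{r+1}+O(\theta).$$

For early $j$, (EC.3) implies $x^{j+1}\ge f_j+u_j-D_j/2$. So for consecutive early times,
$$D_{j+1}\le D_j/2+(f_{j+1}+u_{j+1})-(f_j+u_j).$$
At the first early time $D_j\le f_j+u_j$, and at the last one $f_j+u_j\le1$. Telescoping shows that $\sum_{j\text{ early}}D_j\le2$.

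Since $(2u_j)^{r+1}\le(2u_j-D_j)^{r+1}+(r+1)(2\theta)^rD_j$, we conclude that
$$\sum_{j\text{ early}}u_j^{r+1}\le\kappa_{r+1}y_i^{r+1}+O(\theta).$$

*Step 3: Late times.* Let $j_0$ be the first late time, if there is one. For $m=0,\dots,4$, put $z_m=\min\{y_i,f_{j_0}+mu_{j_0}/2\}$. Then $z_0=f_{j_0}$ and $z_4=y_i$.

Each late $j$ has $z_{m-1}\le f_j<z_m$ for some $m\in\{1,\dots,4\}$. For that $m$ we have $z_m\le f_j+u_j/2$, and hence $v_j-z_m\ge u_j/2$. Adding (EC.4) at $z_1,\dots,z_4$ gives
$$\sum_{j\text{ late}}(u_j/2)^r\le4(\kappa_r+2\beta_r).$$
Therefore $\sum_{j\text{ late}}u_j^{r+1}=O(\theta)$, which completes the induction. ∎

**Proof of Theorem 3.** We have $s=(1-q)/q$. A prefix $(z)$ of length one has constant slack $1-z$.

Some such prefix has $p^w=q$, and necessarily $z\ge q$. Lemma EC.3 gives $\kappa_dq^d\le w(1-q)^d$. This is the lower bound on $s$, and it shows that $q<1$.

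For every $z\in(q,1)$, the prefix $(z)$ is incomplete at times $0,\dots,w$. Apply Lemma EC.4 with $u_j=\theta=1-z$, and let $z\downarrow q$. This gives
$$w(1-q)^d\le\kappa_dq^d+\beta_d(1-q).$$
Since $q\ge1/(d+2)$, we get $ws^d\le\kappa_d+Cs$ and $s\le d+1$. It follows first that $s\le Cw^{-1/d}$, and then that $ws^d\le\kappa_d+Cw^{-1/d}$. Taking $d$-th roots gives the upper bound. ∎

## EC.3. Proof of Proposition 2: The First Lower Bound

Let $\gamma=1/(4C_2kw)$ and fix a round $t>w$. Choose one of its $n$ plays uniformly at random, and let $a$ be the first arm of that solution.

With probability at least $1/2$, all $kw$ first-level arms of the older available cohorts have gap above $2\gamma$. This event and the identity of $a$ are jointly independent of the means in the new cohort. Condition on both. Then $g_a>2\gamma$ with probability at least $1/2$.

Independently of $g_a$, descend greedily through the new cohort while avoiding $a$. At each level we find a child with gap at most $\gamma/d$ with probability at least $1-(1-C_1\gamma/d)^{k-1}\ge c/w$. If all $d$ levels succeed, then $g_t^*\le\gamma$.

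Hence the chosen play loses at least $\gamma$ with probability at least $cw^{-d}$, which proves the first inequality.

Greedy descent also gives $\mathbb Eg_t^*\le d\int_0^1(1-C_1u)^k\,du\le d/(C_1k)$. Therefore
$$G(\pi)\le\mathrm{Loss}_n(\pi)+\frac d{C_1k}\le Cw^{d+1}\,\mathrm{Loss}_n(\pi).\qquad∎$$

## EC.4. Proof of Proposition 3: The Second Lower Bound

### EC.4.1. Preliminaries

Fix a policy and write $G=G(\pi)$. For a given cohort, let $Z$ be the total gap of all its plays. The first $T$ cohorts are played only in the first $T+w$ rounds. So the average of $\mathbb EZ$ over these cohorts has limit superior at most $nG$.

Let $\mathcal H_j$ be the entire history at the start of the cohort's age $j$, including the policy's random seed. The plays at age $j$ are $\mathcal H_j$-measurable. Let $M_j(a)$ be the number of samples of arm $a$ in this history, and let $Y_j(a)$ be the sum of one minus the reward over those samples.

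The likelihood factorizes over arms. Given $\mathcal H_j$, the gaps are therefore independent, and the density of $g_a$ at $u$ is proportional to its prior density times
$$\exp\big(uY_j(a)-u^2M_j(a)/2\big).$$

Put $\Lambda_0=\sqrt{2\log(4d(w+1)^3n^2)}$ and $K=2e(C_2/C_1)(\Lambda_0+1)$. Call $a$ *typical at age $j$* if $Y_j(a)\ge-\Lambda_0\sqrt{M_j(a)}$. Let $\mathcal T$ be the event that all arms of the cohort are typical at all ages.

**Lemma EC.5 (Flat Posteriors).** *We have $\mathbb P[\mathcal T^c]\le1/(4(w+1))$. If $a$ is typical at age $j$ and $\nu\ge\max\{1,\sqrt{M_j(a)}\}$, then*
$$\mathbb P[g_a\le\gamma\mid\mathcal H_j]\le K\nu\gamma\quad\text{for all }\gamma>0,\qquad\mathbb E[g_a\mid\mathcal H_j]\ge\frac1{4K\nu}.$$

*Proof.* At most $d(w+1)n$ arms of the cohort are sampled, each at most $(w+1)n$ times. Assign independent noise sequences to these arms in the order in which they are first sampled. Since gaps are nonnegative, $\mathcal T$ can fail only if, for some $M$, the first $M$ terms of one of these sequences sum to less than $-\Lambda_0\sqrt M$. This has probability at most $d(w+1)^2n^2e^{-\Lambda_0^2/2}=1/(4(w+1))$.

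Let $h=1/((\Lambda_0+1)\nu)$. On $[0,h]$, the log-likelihood has derivative $Y_j(a)-uM_j(a)\ge-1/h$. The posterior density $\psi$ thus satisfies
$$\psi(u)\le e(C_2/C_1)\,\psi(u')\qquad\text{for }0\le u\le u'\le h.$$
Integrating over $u'\in[h/2,h]$ gives $\psi\le K\nu$ on $[0,h/2]$. This proves the probability bound for $\gamma\le h/2$, and for larger $\gamma$ the bound exceeds one. Taking $\gamma=1/(2K\nu)$ gives the bound on the mean. ∎

### EC.4.2. The Cost of Playing a Type

Let $R=2^m$ be the largest power of two with $R^{1+q}\le n/4$. Then $m\ge1$ and $R\ge n^{1/(1+q)}/8$. Use the recursion for $\mathcal Y=\{0,1/m,\dots,1\}$. By monotonicity in $\mathcal Y$, it satisfies $\phi^j\le1+q\le2$ for $j\le w$.

Partition $[0,1]$ into the bins $I_z=(R^{-z}/2,R^{-z}]$ for labels $z<1$, and $I_1=[0,1/R]$. A solution $S=(a_1,\dots,a_d)$ *has type $y$* if $g_{a_i}\in I_{y_i}$ for all $i$.

Call $S$ *$(y,j)$-regular* if each $i$ satisfies at least one of the following conditions.

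- (A) The arm $a_i$ is typical at age $j$, and $M_j(a_i)\le R^{2x_i^j(y)}$.
- (B) $x_i^j(y)=y_i<1$.

For fixed $y$, regularity is determined by $\mathcal H_j$.

**Lemma EC.6 (Probability versus Cost).** *If $S$ is $(y,j)$-regular, then*
$$\mathbb P[S\text{ has type }y\mid\mathcal H_j]\le4K^{d+1}R^{\phi^j(y)-1}\,\mathbb E[g(S)\mid\mathcal H_j].$$

*Proof.* Write $x_i=x_i^j(y)$, $P_i=\mathbb P[g_{a_i}\in I_{y_i}\mid\mathcal H_j]$ and $E_i=\mathbb E[g_{a_i}\mid\mathcal H_j]$. We claim that
$$P_i\le KR^{x_i-y_i}\qquad\text{and}\qquad P_i\le4K^2R^{2x_i-y_i}E_i.$$
Under (A), both follow from Lemma EC.5 with $\nu=R^{x_i}$. Under (B), the first is trivial, and the second follows from $E_i\ge P_iR^{-y_i}/2$.

By posterior independence, the probability in the lemma is $\prod_iP_i$. Use the second bound for an index that minimizes $x_i$, and the first bound for all other indices. ∎

### EC.4.3. Induction on Age

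Let $V_j(y)$ count the plays at age $j$ of solutions that have type $y$ and are $(y,j)$-regular. Let $Z_j$ be the cohort's total gap at age $j$. Multiplying the bound of Lemma EC.6 by the number of plays of $S$ and summing over $S$, we get
$$\mathbb EV_j(y)\le4K^{d+1}R^{\phi^j(y)-1}\,\mathbb EZ_j.$$

Put $Q=(w+1)(m+1)^d$. Let $\mathcal U$ be the event that $V_j(y)\le R^{\phi^j(y)}/Q$ for all $j\le w$ and all $y$. By Markov's inequality and a union bound,
$$\mathbb P[\mathcal U^c]\le\frac{4K^{d+1}Q^2\,\mathbb EZ}{(w+1)R}.\tag{EC.5}$$

**Lemma EC.7 (The Recursion Bounds Every Policy).** *On $\mathcal T\cap\mathcal U$, every solution of type $y$ is $(y,j)$-regular for all $j\le w$. Moreover, the cohort receives at most $n/4$ plays.*

*Proof.* At age $0$ no arm has been sampled, so (A) holds. Assume the claim for all ages below $j$. Then, for $j'<j$, the quantity $V_{j'}(y')$ counts all plays of type $y'$ at age $j'$.

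Let $S$ have type $y$, and fix $i$. Every solution through $a_i$ also contains $a_1,\dots,a_{i-1}$, so its type $y'$ satisfies $y'_{\le i}=y_{\le i}$. Let $\Phi$ be the maximum of $\phi^{j-1}(y')_+$ over such $y'$. Since $\phi^{j'}$ is nondecreasing in $j'$,
$$M_j(a_i)\le\sum_{j'<j}\ \sum_{y':\ y'_{\le i}=y_{\le i}}V_{j'}(y')\le R^\Phi.$$
If $\Phi/2\le y_i$, then $x_i^j(y)=\Phi/2$ and (A) holds. Otherwise $x_i^j(y)=y_i<\Phi/2\le1$ and (B) holds. This completes the induction.

The total number of plays is therefore $\sum_{j,y}V_j(y)\le R^{1+q}\le n/4$. ∎

**Proof of Proposition 3.** A cohort never receives more than $(w+1)n$ plays. By Lemmas EC.5 and EC.7 and inequality (EC.5), its expected number of plays is at most
$$\frac n4+\frac n4+\frac{4nK^{d+1}Q^2\,\mathbb EZ}R.$$
The first $T$ cohorts receive at least $nT$ plays in total. Averaging over them and letting $T\to\infty$ gives $n/2\le4n^2K^{d+1}Q^2G/R$. Hence
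$$G\ge\frac R{8nK^{d+1}Q^2}\ge\frac{n^{-q/(1+q)}}{64K^{d+1}Q^2}\ge(w\log n)^{-C}n^{-\alpha(w,d)}.\qquad∎$$

## EC.5. Proof of Theorem 5: Limits of Elimination

By Proposition 2, it suffices to prove the bounds for $G$, which is positive. Put $\varepsilon=4G$. For a cohort, let $\mathcal F$ be the event that the policy plays one of its solutions with gap at most $\varepsilon$.

By Markov's inequality, in the long run at least three quarters of the plays, in expectation, have gap at most $\varepsilon$. A cohort receives at most $(w+1)n$ plays. So the average of $\mathbb P[\mathcal F]$ over cohorts has limit inferior at least $3/(4(w+1))$.

**Part (i).** Under a 1-wave policy, induction on depth shows that every solution ever played in a cohort is played in the first round in which that cohort is used. The set $\mathcal S$ of these solutions is thus chosen independently of the cohort's means. Since $\mathbb Eg_a\ge C_1/2$,
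$$\mathbb P[\mathcal F]\le(C_2\varepsilon)^d\,\mathbb E|\mathcal S|\le\frac2{C_1}(C_2\varepsilon)^d\,\mathbb EZ.$$
Averaging over cohorts gives $G^{d+1}\ge c/(wn)$.

**Part (ii).** For a first-level arm $a$, put $\nu_j(a)=\max\{1,\sqrt{M_j(a)}\}$. Let $W_j(a)$ be the sum, over the plays through $a$ at age $j$, of the gap of the second arm. Set
$$C_0=1+2C_2/C_1,\qquad B=4(w+1)C_0K\varepsilon nG.$$
Let $\mathcal E_j(a)$ be the event that either $W_j(a)>B\nu_j(a)$, or some child of $a$ entering at age $j$ has gap at most $1/(B\nu_j(a))$.

Given $\mathcal H_j$, an entering child still has its prior distribution, so it contributes at least $C_1/2$ to $\mathbb E[W_j(a)\mid\mathcal H_j]$. Markov's inequality and a union bound over the entering children give
$$\mathbb P[\mathcal E_j(a)\mid\mathcal H_j]\le\frac{C_0\,\mathbb E[W_j(a)\mid\mathcal H_j]}{B\nu_j(a)}.$$

Given $\mathcal H_j$, this event is independent of $g_a$. If $a$ is typical at age $j$, Lemma EC.5 therefore yields
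$$\mathbb P[g_a\le\varepsilon,\ \mathcal E_j(a)\mid\mathcal H_j]\le\frac{C_0K\varepsilon}B\,\mathbb E[W_j(a)\mid\mathcal H_j].$$
Take expectations and sum over $a$ and $j$. The result is at most $C_0K\varepsilon\,\mathbb EZ/B$, whose long-run average is at most $1/(4(w+1))$. We also have $\mathbb P[\mathcal T^c]\le1/(4(w+1))$.

These two bounds add up to less than $3/(4(w+1))$. So, with positive probability, some cohort has a first-level arm $a$ for which no $\mathcal E_j(a)$ occurs and some child with gap at most $\varepsilon$ enters. Fix such an outcome.

The children in the first wave enter when $\nu_j(a)=1$, so their gaps exceed $1/B$. In particular, $B>1$. Consider a later wave at age $j$, and let $\gamma$ be the smallest gap among the children that entered earlier. Then
$$\gamma\,\nu_j(a)^2=\gamma M_j(a)\le\sum_{j'<j}W_{j'}(a)\le wB\,\nu_j(a).$$
Hence $\nu_j(a)\le wB/\gamma$, and all children in this wave have gap above $\gamma/(wB^2)$.

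There are at most $b$ waves, so
$$4G=\varepsilon\ge B^{-1}(wB^2)^{-(b-1)}\ge(wB)^{-(2b-1)}.$$
Since $wB\le(w\log n)^CnG^2$, rearranging gives $G\ge(w\log n)^{-C}n^{-(2b-1)/(4b-1)}$. ∎
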